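# Approximate interpolation capacity of fully complex networks with periodic activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A fully complex network with $p$ inputs and $q$ hidden nodes has $N=(p+1)q$ weights, so it cannot fit more than $N$ generic samples exactly. We ask how many samples it can fit to arbitrary accuracy. For a linear output and any hidden activation that is a nonconstant rational function of an exponential, we prove that the largest size at which a positive measure of training sets can be fitted is $(2p+1)q-1$. For sine hidden nodes and an output activation of the same class, it is $(4p+2)q-1$. In the latter case, almost every training set of size $N<K\le(4p+1)q$ has an error function with no minimizer.

**Keywords** Complex-valued neural networks · Fully complex backpropagation algorithm · Interpolation capacity · Existence of minimizers

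## Introduction

Fully complex networks use elementary functions such as $\sin$, $\tan$ and $\tanh$ as activations (Kim and Adali 2003). Zhang et al. (2014) proved that the fully complex backpropagation algorithm (FCBPA), with a small learning rate and bounded weights, decreases the squared error to a limit. They illustrated this on a ten-weight network with sine activations in both layers. Their stated goal of training is a weight vector that minimizes the error. This leads to a prior question: for how many samples is the infimum of the error zero, and can bounded weights approach it?

Approximate interpolation capacity goes back to Sontag (1992), and two kinds of behavior are known for real networks. For sigmoidal activations, generic capacity is governed by the number of weights (Sontag 1997). Madden and Thrampoulidis (2023) determined the exact interpolation capacity for smooth activations up to a factor of about two. In contrast, one real sine node approximately fits any number of generic samples. Yarotsky (2023) studied this second behavior for more general formulas, and found obstructions on special input sets such as arithmetic progressions.

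Minimizers can fail to exist for a positive measure of targets in real networks (Lim et al. 2022). For complex polynomial models they exist for almost all targets (Qi et al. 2020).

None of these results decides the question for complex periodic activations. Such functions oscillate in one direction, which defeats dimension counting. They grow or saturate in the other, which defeats the argument for the real sine. We know of no earlier finite upper bound at generic inputs. Our contributions are as follows.

- We determine the capacity exactly for a linear output. It is finite and exceeds the number of complex weights.
- We determine it exactly for sine hidden nodes with a periodic output. It then exceeds even the number $2N$ of real parameters.
- We give a range of sample sizes in which a minimizer almost never exists. The existence theorem for complex polynomial models therefore fails for standard complex activations.

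Several ingredients have precedents. Placing one hyperplane per node through several samples is due to Baum (1988). Clusters of frequencies appear in Yarotsky (2023). Dominant terms of exponential sums are used by Ergür et al. (2014) and, together with density of phases, by Gallinaro (2022). Peterzil and Starchenko (2018) compute closures by means of valued fields.

The next section defines the capacity. The theorems are stated in "Main results" and proved in "Proofs". An example and a conclusion follow.

## Network structure and approximate capacity

We use the network of Zhang et al. (2014). Its weight vector $\mathbf w\in\mathbb C^N$, $N=(p+1)q$, consists of output weights $a_l\in\mathbb C$ and hidden weights $w_l\in\mathbb C^p$, $l=1,\dots,q$. For a training set $\{z^k,d_k\}_{k=1}^K\subset\mathbb C^p\times\mathbb C$, put

$$h(z)=\sum_{l=1}^q a_l f(w_l\cdot z),\qquad y_k=g(h(z^k)),\qquad E(\mathbf w)=\sum_{k=1}^K|d_k-y_k|^2. \tag{1}$$

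The dot product is bilinear, and $E=+\infty$ if a pole is met.

Call a training set *approachable* if $\inf_{\mathbf w}E(\mathbf w)=0$. The approachable sets of size $K$ form a $G_\delta$ subset $\mathcal A_K$ of $\mathbb C^{(p+1)K}$. Deleting samples preserves approachability. The *approximate capacity* is

$$K^\star=\sup\{K:\mathcal A_K\text{ has positive Lebesgue measure}\}. \tag{2}$$

## Main results

Let $\mathcal P$ be the class of functions $R(e^{\omega z})$, where $R$ is a nonconstant rational function and $\omega\in\mathbb C\setminus\{0\}$. We work under one of two assumptions.

**(B1)** $f\in\mathcal P$ and $g(z)=z$.

**(B2)** $f=\sin$ and $g\in\mathcal P$.

*Remark 1* The class $\mathcal P$ contains $\exp$, $\sin$, $\sinh$, $\tan$, $\tanh$ and the logistic function. The network simulated by Zhang et al. (2014) satisfies (B2).

**Theorem 1** *Let $p\ge1$ and $q\ge2$.*

*(a) Under (B1),*
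$$K^\star=(2p+1)q-1. \tag{3}$$

*(b) Under (B2),*
$$K^\star=(4p+2)q-1. \tag{4}$$

**Theorem 2** *Let $p,q\ge1$.*

*(a) In each of the following cases, $\inf E=0$ for almost all inputs and all targets:*

- *(B2) holds and $K\le(4p+1)q$;*
- *$f=\sin$, $g(z)=z$ and $K\le2pq$;*
- *(B1) holds with $R(0)$ and $R(\infty)$ finite, as for $\tanh$, and $K\le(2p-1)q$.*

*(b) Assume (B1) or (B2), and let $K>N$. For almost every training set, $E$ is bounded away from zero on every bounded set of weights.*

When both parts apply, $E$ almost never has a minimizer. Every FCBPA run with bounded weights then stays a positive distance above $\inf E$, whatever its initial value and learning rate.

*Remark 2* Having exactly one independent period matters. If $f$ and $g$ are rational, the output vectors lie in an algebraic variety of dimension at most $N$, so $K^\star\le N$. If $f$ is elliptic and $g(z)=z$, Kronecker's theorem on a power of the period torus gives $K^\star=\infty$ with one node.

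## Proofs

Affine independence always refers to $\mathbb C^p=\mathbb R^{2p}$. We begin with four lemmas for the upper bounds.

**Lemma 1** *For each $s$ there are entire functions $e_\beta$, $|\beta|<s$, such that every sum $P(z)=\sum_{j=1}^s c_je^{u_j\cdot z}$ satisfies*

$$P(z)=\sum_{|\beta|<s}\partial^\beta P(0)\,e_\beta(u_1,\dots,u_s,z). \tag{5}$$

*Proof* Let $\sum_{m<s}\gamma_mx^m$ be the Hermite interpolant of $e^x$ at $x_1,\dots,x_s$. Its coefficients are entire in the nodes. Taking $x_j=u_j\cdot z$ gives

$$P(z)=\sum_{m<s}\gamma_m\sum_jc_j(u_j\cdot z)^m=\sum_{m<s}\gamma_m\sum_{|\beta|=m}\frac{m!}{\beta!}z^\beta\,\partial^\beta P(0).\qquad\square$$

We call the $u_j$ the *frequencies* of $P$, and $(\partial^\beta P(0))_{|\beta|<s}$ its *jet*. The entries of the jet are the polynomials $\sum_jc_ju_j^\beta$. If frequencies and jets converge, then $P$ converges locally uniformly to the function given by (5) with the limiting data. This function has the limiting jet, so it is nonzero whenever that jet is.

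**Lemma 2** *Let $\mathbb K=\mathbb R$ or $\mathbb C$. Let $Y$ be a countable union of $\mathbb K$-analytic manifolds of dimension at most $r$, and let $\Phi_1,\dots,\Phi_m$ be analytic on $Y\times\mathbb K^s$, with $m>r$. For almost every $(x_1,\dots,x_m)\in(\mathbb K^s)^m$, there is no $\chi\in Y$ such that*

$$\Phi_k(\chi,x_k)=0,\qquad \Phi_k(\chi,\cdot)\not\equiv0,\qquad k=1,\dots,m.$$

*Proof* At such a point, some $x$-derivative of $\Phi_k$, possibly of order zero, vanishes and has nonzero $x$-gradient. There are countably many choices of these derivatives. For each choice, the points $(\chi,x_1,\dots,x_m)$ in question form a countable union of manifolds of dimension at most $r+m(s-1)<ms$. Their projections are null. $\square$

**Lemma 3** *Let $A_1,\dots,A_m$ be linear maps from $\mathbb R^m$ to the real affine functions on $\mathbb C^p$. For almost every $(z^1,\dots,z^m)$, there is no sequence $\theta^n$ such that $\|A_k\theta^n\|\to\infty$ and $(A_k\theta^n)(z^k)=O(1)$ for all $k$.*

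*Proof* The map $\theta\mapsto(A_k\theta/\|A_k\theta\|)_k$ is invariant under positive scaling. Its image is therefore semialgebraic of dimension at most $m-1$. So is the closure $Y$ of the image, which is a finite union of analytic manifolds (Bochnak et al. 1998). A sequence as in the statement yields a point of $Y$ whose $k$th component is a nonzero affine function vanishing at $z^k$. Lemma 2 applies. $\square$

**Lemma 4** *Let $m=2s(p+1)$ and $M=ms+2$. For almost every $(z^1,\dots,z^m)$, only finitely many positive integers $T$ admit a function*

$$h(z)=\sum_{l=1}^s a_l\sinh(w_l\cdot z)\not\equiv0,\qquad \|w_l\|\le T,$$

*such that every $z^k$ lies within $T^{-M}$ of a zero of $\operatorname{Re}h$.*

*Proof* Fix a ball $B\subset\mathbb C^p$. For $\nu\in\mathbb R^{m\times s}$, let $X_\nu\subset B^m$ be the set of tuples for which some weights, of any size and with $h\not\equiv0$, satisfy

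$$|\operatorname{Im}(w_l\cdot z^k)-2\pi\nu_{kl}|\le\pi,\qquad \operatorname{Re}\sum_l a_l\sinh(w_l\cdot z^k-2\pi i\nu_{kl})=0$$

for all indices. By Lemma 1, the condition $h\not\equiv0$ is semialgebraic. Hence the family $X_\nu$ is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ (van den Dries and Miller 1994). In particular, the number of connected components of $X_\nu\cap F$ is bounded uniformly over $\nu$ and over affine subspaces $F$.

For integer $\nu$, the set $X_\nu$ is null by Lemma 2. Indeed, the normalization $\sum|a_l|^2=1$ leaves $m-1$ real parameters, and $\operatorname{Re}h\not\equiv0$ because $h$ is odd and nonzero.

We now use Vitushkin's covering argument (see Yomdin and Comte 2004). Take a cubic grid of mesh $\varepsilon\le1$ in $\mathbb R^{2pm}$ with no vertex in $X_\nu$. If a closed cube meets $X_\nu$, choose a face of least dimension $j\ge1$ that meets it, and let $F$ be the affine hull of that face. The boundary of the face misses $X_\nu$, so its relative interior contains a whole component of $X_\nu\cap F$. There are $O(\varepsilon^{j-2pm})$ possible $F$. Thus $O(\varepsilon^{1-2pm})$ cubes meet $X_\nu$, and the $\sqrt m\,\varepsilon$-neighborhood of $X_\nu$ has measure $O(\varepsilon)$, uniformly in $\nu$.

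The bound $\|w_l\|\le T$ allows $O(T^{ms})$ integer matrices $\nu$. With $\varepsilon=T^{-M}$, the tuples that admit $T$ through zeros in $B$ lie in a set of measure $O(T^{-2})$. Apply the Borel–Cantelli lemma and let $B$ increase. $\square$

For the upper bounds we take a sequence with $E(\mathbf w^n)\to0$ and fix a free ultrafilter on the indices $n$, which we suppress. Limits, inequalities and boundedness are understood along the ultrafilter. Every real sequence then has a limit in $[-\infty,\infty]$, and any choice among finitely many alternatives can be taken independent of $n$. After identifying sequences that agree along the ultrafilter, the complex sequences form a field.

Lemmas 2–4 will be applied to only countably many choices of their data and of subsets of the samples. We discard all the resulting null sets at the outset, so the exceptional set does not depend on the sequence $\mathbf w^n$.

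*Proof of the upper bound in (3)* Rescale the weights so that $f(\zeta)=A(e^\zeta)/B(e^\zeta)$ with coprime polynomials $A,B$. Let $\mathbb F_0$ be the countable field generated by their coefficients.

Renumber the nodes so that $w_1,\dots,w_c$ is a basis of the rational span of the sequences $w_l$ modulo bounded sequences. Then

$$w_l=\sum_{j\le c}\gamma_{lj}w_j+u_l,\qquad \gamma_{lj}\in\mathbb Q,$$

where $u_l$ is bounded, and $u_l=0$ for $l\le c$. Let $\mathbb F$ be the field generated over $\mathbb F_0$ by the $a_l$ and the coordinates of the $u_l$. Its transcendence degree is at most $N-pc$.

The bounded elements of $\mathbb F$ form a valuation ring containing $\mathbb F_0$. Its residue field consists of their limits. Its value group consists of the sequences $\log|x|$, $x\in\mathbb F^\times$, modulo bounded sequences. Let $r$ be the transcendence degree of the residue field over $\mathbb F_0$, and let $\rho$ be the rational rank of the value group. Abhyankar's inequality (Engler and Prestel 2005, Theorem 3.4.3) states that $r+\rho\le\operatorname{trdeg}(\mathbb F/\mathbb F_0)$ for any valuation trivial on $\mathbb F_0$. Hence

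$$r+\rho\le N-pc. \tag{6}$$

Clear denominators and collect frequencies whose differences are bounded:

$$(h(z)-y)\prod_lB(e^{w_l\cdot z})=\sum_\nu e^{W_\nu\cdot z}\bigl(P_\nu(z)-yQ_\nu(z)\bigr). \tag{7}$$

Here $\nu$ runs over a finite subset of $\mathbb Q^c$, and $W_\nu=\sum_j\nu_jw_j$. The exponential sums $P_\nu,Q_\nu$ have bounded frequencies, and their frequencies and jets have entries in $\mathbb F$. The function (7) is not identically zero, and it vanishes at every $(z^k,y_k)$.

Let $\mu_\nu$ be an entry of largest modulus in the jets of $P_\nu$ and $Q_\nu$, and omit the terms with $\mu_\nu=0$. By Lemma 1,

$$(P_\nu(z)-yQ_\nu(z))/\mu_\nu\longrightarrow\Phi_\nu(\chi;z,y)\not\equiv0$$

locally uniformly. Here $\Phi_\nu$ is entire in all its arguments, and $\chi$ lists all the limiting frequencies and normalized jets. The entries of $\chi$ belong to the residue field. Thus $\chi$ lies on one of the countably many varieties over $\mathbb F_0$ of dimension at most $r$.

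Put $\phi_\nu(z)=\log|\mu_\nu|+\operatorname{Re}(W_\nu\cdot z)$. Each sample is of one of two kinds.

*First kind: for some $\nu$, $(\phi_\nu-\phi_{\nu'})(z^k)\to+\infty$ for all $\nu'\ne\nu$.* Divide (7) by $\mu_\nu e^{W_\nu\cdot z^k}$ and pass to the limit. This gives $\Phi_\nu(\chi;z^k,d_k)=0$. By Lemma 2 there are at most $r$ such samples.

*Second kind: $(\phi_\nu-\phi_{\nu'})(z^k)$ is bounded for some $\nu\ne\nu'$.* This requires $c\ge1$. Up to bounded errors, the sequences $\log|\mu_\nu|$ are rational combinations of $\rho$ real sequences. Together with $w_1,\dots,w_c$, these form a sequence $\theta$ in $\mathbb R^{\rho+2pc}$. We have $\phi_\nu-\phi_{\nu'}=A_k\theta+O(1)$ for a linear map $A_k$ with rational coefficients. Also $\|A_k\theta\|\to\infty$, because $W_\nu-W_{\nu'}$ is unbounded. By Lemma 3 there are at most $\rho+2pc-1$ such samples.

Combining these counts with (6), we obtain

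$$K\le N\quad(c=0),\qquad K\le N+pc-1\quad(c\ge1). \tag{8}$$

Since $c\le q$, both bounds are at most $(2p+1)q-1$. $\square$

*Proof of the upper bound in (4)* Rescale so that

$$f(\zeta)=e^\zeta-e^{-\zeta},\qquad g(\zeta)=S(e^\zeta), \tag{9}$$

with $S$ rational. We may assume that no $d_k$ equals $S(0)$ or $S(\infty)$. Then $y_k\to d_k$ implies that $\operatorname{Re}h(z^k)$ is bounded. We may also assume that any $2p+1$ of the points $\pm z^k$, with distinct indices, are affinely independent.

Put nodes $l,l'$ in the same *class* if $w_l-w_{l'}$ or $w_l+w_{l'}$ is bounded. Since $f$ is odd, we can change signs so that all differences within a class are bounded. The contribution of a class $C$ with unbounded hidden weights is

$$h_C(z)=e^{W_C\cdot z}P_C(z)-e^{-W_C\cdot z}P_C(-z),$$

where $W_C$ is one of these weights and $P_C$ has bounded frequencies. For the class with bounded hidden weights, if there is one, set $W_C=0$ and $P_C=h_C$.

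Let $\mu_C$ be the largest modulus in the jet of $P_C$, and omit classes with $\mu_C=0$. Put

$$\phi_C(z)=\log\mu_C+|\operatorname{Re}(W_C\cdot z)|,\qquad \tau_C=\|W_C\|+\max(0,\log\mu_C).$$

Lemma 1 gives $h_C(z^k)=O(e^{\phi_C(z^k)})$. Call $C$ *large* if $\tau_C\to\infty$, and let $q_1$ be the number of nodes in large classes. A large class is *on*, *off* or *borderline* at $z^k$ according as $\lim\phi_C(z^k)/\tau_C$ is positive, negative or zero. A class that is off contributes $o(1)$. We count three kinds of samples.

*Samples at which some class is borderline.* For such a class, the limits $\alpha=\lim(\log\mu_C)/\tau_C$ and $W=\lim W_C/\tau_C$ are finite and not both zero. Its borderline samples satisfy $\alpha\pm\operatorname{Re}(W\cdot z^k)=0$, so there are at most $2p$ of them. This gives at most $2pq_1$ samples in all.

*Other samples at which some class is on.* Put two large classes in the same *group* if $\log\tau_C/\log\tau_{C'}$ has a finite positive limit. The groups are totally ordered by size. Assign each sample to the highest group $G$ that contains a class $C$ which is on there.

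Write $h_G=\sum_{C'\in G}h_{C'}$ and $\tau=\max_{C'\in G}\tau_{C'}$. All higher groups are off. Every remaining class outside $G$ has $\tau_{C'}\le\tau^{o(1)}$. Hence, for some constant $\gamma>0$,

$$|\operatorname{Re}h_G(z^k)|\le\exp(\tau^{o(1)}),\qquad \phi_C(z^k)\ge\tau^\gamma. \tag{10}$$

We claim that, for every fixed $M$, the function $\operatorname{Re}h_G$ has a zero within $\tau^{-M}$ of $z^k$. By oddness we may suppose $\operatorname{Re}(W_C\cdot z^k)\ge0$. Let $P^\star=\lim P_C/\mu_C$, and choose $\beta$ with $\partial^\beta P^\star(z^k)\ne0$. If $W_C=0$, we can and do take $|\beta|\ge1$, since $P^\star$ is then odd and nonzero.

Let $\lambda$ run over those frequencies, among $0$ and the $\pm w_l$ of $G$, for which $W_C-\lambda$ is unbounded. For each choose an unbounded coordinate $j=j(\lambda)$, and set

$$D=(\partial-W_C)^\beta\prod_\lambda\frac{\partial_j-\lambda_j}{W_{C,j}-\lambda_j}.$$

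This operator has fixed order and no constant term, and its coefficients are at most $\tau^{O(1)}$. It annihilates every term of $h_G$ other than $e^{W_C\cdot z}P_C(z)$. Therefore

$$Dh_G(z^k)=\mu_Ce^{W_C\cdot z^k}\bigl(\partial^\beta P^\star(z^k)+o(1)\bigr). \tag{11}$$

In particular $h_G\not\equiv0$. If the claim failed, the harmonic function $\operatorname{Re}h_G$ would have constant sign on the ball of radius $\tau^{-M}$ about $z^k$. Every holomorphic derivative of $h_G$ of positive order is twice the corresponding Wirtinger derivative of $\operatorname{Re}h_G$. Harnack's inequality and the interior derivative estimates would then give

$$|Dh_G(z^k)|\le\tau^{O(1)}|\operatorname{Re}h_G(z^k)|.$$

This contradicts (10) and (11), and proves the claim.

Apply Lemma 4 with $T=\lceil2\tau\rceil\to\infty$. A group with $s$ nodes is assigned at most $2s(p+1)-1$ samples. So if $q_1\ge1$, there are at most $2(p+1)q_1-1$ samples of this kind.

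*Samples at which all large classes are off.* At most one class is not large, and it has bounded frequencies and jet. Their limit $\chi$ lies in the closure of the image of a fixed polynomial map of at most $(p+1)(q-q_1)$ complex variables. Hence it lies on a fixed variety of at most that dimension.

At these samples $h(z^k)\to h^\star(\chi;z^k)$, where $h^\star$ is given by (5), or is zero if every class is large. Writing $S=A/B$ in lowest terms, we get

$$A(e^{h^\star(\chi;z^k)})-d_kB(e^{h^\star(\chi;z^k)})=0.$$

Since $A$ and $B$ have no common zero, this is not an identity in $(z^k,d_k)$. Lemma 2 allows at most $(p+1)(q-q_1)$ such samples.

Adding the three counts gives

$$K\le N\quad(q_1=0),\qquad K\le N+(3p+1)q_1-1\quad(q_1\ge1). \tag{12}$$

Both bounds are at most $(4p+2)q-1$. $\square$

We turn to the lower bounds. Near $X=0$ we have $R(X)=b+cX^m(1+O(X))$, with $c\ne0$, $m\ne0$, and $b=0$ if $m<0$. After rescaling the weights and the constant $b$, we may therefore assume

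$$f(\zeta)=b+e^\zeta(1+o(1))\quad\text{as }\sigma\operatorname{Re}\zeta\to+\infty, \tag{13}$$

uniformly in $\operatorname{Im}\zeta$. Here $\sigma=\pm1$, and $b=0$ if $\sigma=1$. For the sine we use $f(\zeta)=e^\zeta-e^{-\zeta}$ and $\sigma=1$. Under (B2) we normalize $g$ as in (9).

Define complex affine functions $\ell_l$ by $a_le^{w_l\cdot z}=e^{\ell_l(z)}$, and put

$$\tilde h(z)=h(z)-b\sum_la_l\quad(z\ne0),\qquad \tilde h(0)=\sum_la_l.$$

Given $L_l(z)=\alpha_l+v_l\cdot z$, write $\phi_l=\operatorname{Re}L_l$ and $\phi=\max_l\phi_l$. Node $l$ is *active* at $z$ if $\phi_l(z)=\phi(z)$. A *frame* consists of the following points:

- for each $l$, a set $I_l$ of $2p$ affinely independent points where only $l$ is active and $\phi=0$;
- for each $l\ge2$, a point $\xi_l$ where exactly $l-1$ and $l$ are active and $\phi>0$;
- under (B2) only, for each $l$, a set $J_l$ of $2p+1$ affinely independent points where only $l$ is active and $\phi>0$.

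We require the positive values of $\phi$ on the frame to be distinct. We also require $\sigma\operatorname{Re}(v_l\cdot z)>0$ for all $l$ and all frame points $z\ne0$. The frame is *nonresonant* if the numbers $\operatorname{Im}L_l(z)$, with $l$ active at the frame point $z$, are linearly independent over $\mathbb Q$.

**Lemma 5** *Assign a number $\delta_z\ne0$ to each point of a nonresonant frame. There is a sequence of weights with $\ell_l=tL_l+O(1)$ and $t\to\infty$, along which $\tilde h(z)\to\delta_z$ at every frame point. The convergence is in $\mathbb C$ under (B1), and in $\mathbb C/2\pi i\mathbb Z$ under (B2).*

*Proof* Choose complex affine functions $\lambda_l$ successively, with $\operatorname{Re}\lambda_l(z)=\log|\delta_z|$ on $I_l$ and, for $l\ge2$, $\operatorname{Re}\lambda_l(\xi_l)=\operatorname{Re}\lambda_{l-1}(\xi_l)$. This is possible because $I_l\cup\{\xi_l\}$ is affinely independent. Set

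$$\ell_l=tL_l+\lambda_l+\epsilon_l,$$

where the $\epsilon_l$ are complex affine corrections. The number $M_z=|e^{tL_l(z)+\lambda_l(z)}|$ is the same for all $l$ active at $z$, and is a constant multiple of $e^{t\phi(z)}$.

Prescribe numbers $\kappa_{lz}$ of modulus one. By Kronecker's theorem there is a sequence $t\to\infty$ along which $e^{tL_l(z)+\lambda_l(z)}/M_z\to\kappa_{lz}$ for all active pairs. By (13),

$$\frac{\tilde h(z)}{M_z}\longrightarrow\Theta_z(\epsilon):=\sum_{l\text{ active at }z}\kappa_{lz}e^{\epsilon_l(z)}, \tag{14}$$

locally uniformly in $\epsilon$. On $I_l$ take $\kappa_{lz}=\delta_z/|\delta_z|$. Then $\tilde h(z)\to\delta_z$ there whenever $\epsilon\to0$.

For the other points we use a consequence of Brouwer's theorem. If continuous maps converge locally uniformly to a smooth map that vanishes at $0$ and has surjective differential there, then they eventually have zeros tending to $0$.

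Under (B1), give nodes $l$ and $l-1$ the phases $1$ and $-1$ at $\xi_l$. The map $(\Theta_{\xi_l})_{l\ge2}$ vanishes at $0$. Constant corrections show that its differential is onto $\mathbb C^{q-1}$. So we can solve $(\tilde h(\xi_l)-\delta_{\xi_l})/M_{\xi_l}=0$ for all $l$ with $\epsilon\to0$.

Under (B2), use the phase $i$ on $J_l$, and the phases $e^{i\pi/4}$ and $e^{3i\pi/4}$ at $\xi_l$. Then $\Theta_z(0)$ is $i$ or $i\sqrt2$ wherever $\phi(z)>0$. The differential of $(\operatorname{Re}\Theta_z)_{\phi(z)>0}$ is surjective. Indeed, its components on $J_l$ are $-\operatorname{Im}\epsilon_l(z)$, which can be prescribed freely. Real constants $\epsilon_l$ leave these unchanged and contribute $(\epsilon_l-\epsilon_{l-1})/\sqrt2$ at $\xi_l$. We can thus arrange $\operatorname{Re}\tilde h(z)=\operatorname{Re}\delta_z$ at all these points with $\epsilon\to0$.

It remains to adjust the imaginary parts. Order these points by increasing $\phi$, and let $Y_1,Y_2,\dots$ be the values of $\operatorname{Im}\tilde h$ there. By (14), $Y_1\to\infty$ and $Y_{j+1}/Y_j\to\infty$. Choose $\theta_j\in[0,2\pi/Y_j]$ successively so that $(1+\theta_1+\dots+\theta_j)Y_j$ has the required value modulo $2\pi$. Now multiply all $a_l$ by $1+\sum_j\theta_j$. This real factor tends to $1$, and the terms after $\theta_j$ change the $j$th imaginary part by $o(1)$. $\square$

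*Proof of the lower bounds in (3) and (4)* Write the first coordinate of $z$ as $x_1+ix_2$. Put $s_l=l-\tfrac32$, $v_l=(2s_l+i,0,\dots,0)$ and

$$\phi_l(z)=\operatorname{Re}(v_l\cdot z)-s_l^2-\sigma H=x_1^2-x_2-\sigma H-(x_1-s_l)^2.$$

The active nodes are those with $s_l$ nearest to $x_1$, and $\phi$ takes any value as $x_2$ varies. For $H=0$ we can therefore choose $I_l$, $\xi_l$ and $J_l$ with the required active nodes and values of $\phi$. Choose also a point $z^\circ$ with $\phi(z^\circ)<0$.

Now increase $H$, translating all these points in $x_2$ so that the values of the $\phi_l$ stay fixed. For large $H$, we have $\sigma\operatorname{Re}(v_l\cdot z)>0$ at each of them.

If $b=0$, take the frame points as inputs. If $b\ne0$, then $\sigma=-1$, so exactly the nodes $1$ and $2$ are active at the origin and $\phi(0)=H-\tfrac14$. In this case replace $\xi_2$ by $0$, and take as inputs $z^\circ$ and the nonzero frame points. The number of inputs is the right side of (3) or (4).

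Let the inputs vary in a small ball $U$. The set $I_l$ determines $\phi_l$ up to a factor, the points $\xi_l$ determine the ratios of these factors, and we keep $\|v_1\|$ fixed. This gives a frame depending analytically on the inputs. The numbers $\operatorname{Im}\alpha_l$ remain free. We claim that no nontrivial integer relation

$$\sum_{l\text{ active at }z}n_{lz}\bigl(\operatorname{Im}\alpha_l+\operatorname{Im}(v_l\cdot z)\bigr)=0$$

holds identically.

Moving one point $z\in I_l\cup J_l$ in the direction $i\overline{v_l}$ changes none of the functions $\phi_j$, but changes $\operatorname{Im}(v_l\cdot z)$. Hence $n_{lz}=0$ at these points. Next take $l=q,\dots,3$ in turn. Varying $\operatorname{Im}\alpha_l$ gives $n_{l,\xi_l}=0$. Moving $\xi_l$ in the $x_2$ direction, in the original frame, then gives $2s_{l-1}n_{l-1,\xi_l}=0$. Finally, varying $\operatorname{Im}\alpha_2$ and $\operatorname{Im}\alpha_1$ removes the two coefficients at $\xi_2$. This proves the claim.

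By analyticity and Fubini's theorem, almost every input tuple in $U$ has a nonresonant frame. If $b=0$, Lemma 5 shows that a dense set of target vectors is approachable, because $g$ has dense range. If $b\ne0$, then also $\tilde h(z^\circ)\to0$. Thus $h(z^\circ)\to b\delta_0$, and $h(z)\to b\delta_0+\delta_z$ at the other inputs. These limits are again dense.

For fixed inputs the approachable targets form a closed set, so all targets are approachable. Hence $\mathcal A_K$ has positive measure, and Theorem 1 is proved. $\square$

*Proof of Theorem 2* A bounded weight sequence has $c=0$ in (8) and $q_1=0$ in (12). This gives (b). For (a), it suffices to treat the largest $K$ in each case.

Let $f$ be the sine, normalized as above. Write $K=q(2p+j)$, where $j=0$ for a linear output and $j=2p+1$ under (B2). Consider the arrangement of real hyperplanes $\operatorname{Re}(v\cdot z^k)=\pm1$ in the variable $v$. For almost all inputs the following hold.

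- Any $2p$ inputs are linearly independent over $\mathbb R$, and any $2p+1$ of the $\pm z^k$ with distinct indices are affinely independent.
- At each vertex $v$, exactly $2p$ of the numbers $|\operatorname{Re}(v\cdot z^k)|$ equal $1$, and the others are distinct.
- At each vertex, the numbers $\operatorname{Im}(v\cdot z^k)$ are rationally independent.

For the last property, note that moving one input in the direction $i\bar v$ fixes $v$ and changes only one of these numbers. So no relation holds identically.

Define the *level* of a vertex as the number of $k$ with $|\operatorname{Re}(v\cdot z^k)|>1$. A vertex of the polytope on which all these moduli are at most $1$ has level $0$. A vertex of a nonempty polyhedron $\{v:\pm\operatorname{Re}(v\cdot z^k)\ge1\text{ for all }k\}$ has level $K-2p$. Any two vertices are joined by a path of edges, as one sees by exchanging defining hyperplanes one at a time. Adjacent vertices have levels differing by at most one. Hence some vertex $v$ has level $j$.

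After changes of sign, the $2p+j$ inputs with $|\operatorname{Re}(v\cdot z^k)|\ge1$ form a nonresonant one-node frame for $L(z)=v\cdot z-1$. By Lemma 5 and oddness, one node approximates arbitrary values at these inputs, modulo $2\pi i$ under (B2). At each of the other inputs, its value is

$$O\bigl(e^{t(|\operatorname{Re}(v\cdot z^k)|-1)}\bigr)\longrightarrow0.$$

By induction on $q$, first approximate the desired values at those other inputs with $q-1$ nodes. Then fix these nodes and use the last one to correct the remaining $2p+j$ values. This proves the first two cases.

In the third case, write $f(\zeta)=R(e^\zeta)$ and split the inputs into $q$ blocks of size $2p-1$. Choose $v_l\ne0$ with $\operatorname{Re}(v_l\cdot z^k)=0$ on block $l$. As above, for almost all inputs this real part is nonzero off the block, and the imaginary parts on the block are rationally independent.

Take $a_l=1$ and $w_l=t_lv_l+u_l$ with $t_l\to\infty$. Off its block, node $l$ tends to $R(0)$ or $R(\infty)$, independently of $u_l$. On its block, the choice of $u_l$ prescribes the moduli of the numbers $e^{w_l\cdot z^k}$, and Kronecker's theorem prescribes their limiting arguments. Since $R$ has dense range, the output vectors are dense in $\mathbb C^K$. $\square$

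## Example

The network simulated by Zhang et al. (2014) has $p=1$, $q=5$ and $f=g=\sin$, so it has ten weights. The theorems give the following picture.

| Number of samples | Error function |
|---|---|
| $K\le10$ | $\inf E=0$ for almost every training set |
| $11\le K\le25$ | $\inf E=0$ and is not attained, for almost every training set |
| $26\le K\le29$ | $\inf E=0$ and is not attained, on a set of positive measure |
| $K\ge30$ | $\inf E>0$ for almost every training set |

A smaller instance can be checked by hand. The points

$$1+i,\quad \sqrt2+i,\quad \sqrt3+2i,\quad \sqrt5+3i,\quad \sqrt7+4i$$

form a nonresonant one-node frame for $L(z)=-iz-1$. The first two lie on the line $\phi=0$. The last three are not collinear and have distinct positive values of $\phi$. The five real parts are rationally independent. By Lemma 5, the two-weight network $\sin(a\sin(wz))$ approximates any five complex targets at these inputs. By (12), it cannot approximate six generic samples.

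## Conclusion

We have determined the approximate interpolation capacity of fully complex networks under (B1) and (B2). Generic samples beyond the number of weights can be fitted only in a limit of unbounded weights. In the range of Theorem 2 with $K>N$, the boundedness assumption used in the convergence analysis of FCBPA therefore excludes convergence to the infimum of the error.

The weights we construct are large and finely tuned, and we do not claim that a gradient method finds them. Two questions remain open here: the capacity with a periodic output and other hidden activations, such as $\tanh$, and the largest $K$ for which almost every training set is approachable.
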